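# Exact Common Information based Dynamic Programs for Finite Stochastic Zero-sum Games with Competing Teams

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic programs on the common information belief (CIB) solve cooperative team problems exactly. For zero-sum games between teams, the CIB programs of Kartik, Nayyar and Mitra in general only bound the upper and lower values. We work in their model, which has a finite horizon, finite alphabets and independent randomization. With no further assumption, we give dynamic programs that return both values exactly, along with min-max and max-min strategies. The state is a finite set of beliefs, each carrying a promised bound on the future cost. If the opposing players have perfect recall, it reduces to one belief and a vector whose length depends only on the size of their private information. In that case we also give a finite approximation, and an example in which its memory use is optimal up to a logarithmic factor. Finally, among information structures in which all players have perfect recall, we determine exactly those for which the original CIB program gives the upper value for all dynamics and costs.

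## I. Introduction

A team whose members have different information can be controlled by a fictitious coordinator. The coordinator sees the common information and tells each member how to act on its private information. Its belief on everything else, the *common information belief* (CIB), is the state of an exact dynamic program (DP) [2].

Kartik, Nayyar and Mitra [1], building on [3], carried this method over to a zero-sum game $\mathscr G$ between two teams. They solve an expanded game $\mathscr G_e$ in which each coordinator sees the other's past instructions, and prove that the lower and upper values satisfy
$$S^l(\mathscr G)\le S^l(\mathscr G_e)\le S^u(\mathscr G_e)\le S^u(\mathscr G).$$
Equality holds if $\mathscr G$ has a value. If the maximizing team cannot influence the CIB (their Assumption 2), they also obtain $S^u(\mathscr G)$ and a min-max strategy.

Outside these cases the bound can miss $S^u(\mathscr G)$ by almost the whole range of the cost (Example 1). A team does not see its opponent's instructions, so one continuation strategy has to serve for all the beliefs that the opponent might have induced. We keep track of these beliefs, and of how much the team can afford to lose at each.

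*a) Related Work on Games.* Promised continuation values are an old device, and we borrow it. They appear in repeated games [4] and in safe subgame solving [5]. The closest recursions are De Meyer's dual game [6] and its extensions to two-sided incomplete information [7], [8]. These concern two individual players with observed actions, and index promises by the opponent's type. Recursions for partially observable games, such as [9], also concern two players.

For teams that *correlate* their randomization, the team belief DAG and the belief game [10], [11] give an equivalent convex problem. Subgame solving in that setting attaches values to the opposing team's beliefs [12]. The rectangles in Section IV are essentially those team beliefs. Tang et al. [13] show that equilibria based on compressed common information need not exist.

Independent randomization, as in [1], [14], makes a team's strategy set nonconvex, and computing max-min strategies on game trees is then $\Sigma_2^P$-complete [11]. Value iteration is available when the state is observed [15]. We know of no earlier exact recursion for the general model of [1].

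*b) Contributions.*

(i) For every game in the model of [1], we obtain both values and optimal strategies for both teams from DPs (Theorem 1). This replaces the bounds of [1] by equalities and removes the need for its Assumption 2.

(ii) If the opposing players have perfect recall, the state has a dimension that depends only on the sizes of the system state and the private information (Theorem 2). When these sizes, the alphabets and the teams are bounded, the DP can be approximated in time polynomial in the horizon and the inverse relative accuracy (Theorem 3).

(iii) The memory bound in Theorem 3 is nearly attained by an example, and no such bound holds without recall (Theorem 4).

(iv) When all players have perfect recall, we give a necessary and sufficient condition on the information structure for $S^u(\mathscr G_e)=S^u(\mathscr G)$ to hold for all dynamics and costs (Theorem 5).

*c) Notation.* We write $X_{s:t}=(X_s,\dots,X_t)$, and $\Delta\Omega$ for the distributions on $\Omega$. Measures are nonnegative and need not have mass one. The restriction of $\mu$ to an event $R$ is $\mu1_R$. The norm $\|\cdot\|$ is the $\ell_1$ norm.

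## II. Problem Formulation

We use the model of [1]. Team $i\in\{1,2\}$ has $N_i$ players, and the horizon is $T$. Player $j$ in Team $i$ has action $U_t^{i,j}$ and observation $Y_t^{i,j}$. Omitted superscripts denote tuples. The system obeys
$$X_{t+1}=f_t(X_t,U_t,W_t^s),\qquad Y_t^{i,j}=h_t^{i,j}(X_t,U_{t-1},W_t^{i,j}).$$
All alphabets are finite, and $X_1$ and the noises are mutually independent.

*a) Information Structure.* At time $t$ the player knows a set of variables $I_t^{i,j}\subseteq\{Y_{1:t},U_{1:t-1}\}$. Put
$$C_t=\bigcap_{i,j}I_t^{i,j},\qquad P_t^{i,j}=I_t^{i,j}\setminus C_t,\qquad P_t=\bigcup_{i,j}P_t^{i,j}.$$
The standing assumption of [1] is in force throughout.

**Assumption 1.** $C_t\subseteq C_{t+1}$, and both $Z_{t+1}=C_{t+1}\setminus C_t$ and $P_{t+1}$ are fixed functions of $(P_t,U_t,Y_{t+1})$.

We take these functions to copy any variable that is among their arguments. A player has *perfect recall* if $I_t^{i,j}\cup\{U_t^{i,j}\}\subseteq I_{t+1}^{i,j}$ for all $t<T$.

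Let $\Omega_t$ be the set of assignments of values to $(X_t,P_t)$. Assumption 1 gives a kernel $\kappa_t(z,\omega'\mid\omega,u)$ from $\Omega_t$ to the values of $Z_{t+1}$ and $\Omega_{t+1}$. We let $Z_{T+1}$ be constant and $\Omega_{T+1}$ a single point. The law of $(X_1,P_1)$ given $C_1$ is $\Pi_1$.

*b) Strategies and Values.* A strategy $g^i$ maps the information of each player in Team $i$ to a distribution on that player's actions. All draws are independent. With $J(g^1,g^2)=\mathbb E\sum_tc_t(X_t,U_t)$,
$$S^u(\mathscr G)=\min_{g^1}\max_{g^2}J,\qquad S^l(\mathscr G)=\max_{g^2}\min_{g^1}J.$$
We call $g^1$ *$\epsilon$-min-max* if $\max_{g^2}J(g^1,g^2)\le S^u(\mathscr G)+\epsilon$. Put $L=\sum_t\max|c_t|$.

Results are stated for $S^u$ and Team 1. Exchanging the teams and negating the cost gives the versions for $S^l$ and Team 2.

*c) Prescriptions and the Known Bound.* A *prescription* for Team $i$ at time $t$ gives each of its players a map from private information to action distributions. The set of prescriptions is $\mathcal B_t^i$, and $\mathcal Q_t\subseteq\mathcal B_t^2$ is the finite set of deterministic ones. Let $\gamma(\omega;u^1)$ and $q(\omega;u^2)$ be the probabilities of joint actions under $\gamma\in\mathcal B_t^1$ and $q\in\mathcal B_t^2$. For a measure $\mu$ on points $\omega=(x,p)\in\Omega_t$, define
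$$\tilde c_t(\mu,\gamma,q)=\sum_{\omega,u}\mu(\omega)\gamma(\omega;u^1)q(\omega;u^2)\,c_t(x,u),$$
$$M_t(\mu,\gamma,q,z)(\omega')=\sum_{\omega,u}\mu(\omega)\gamma(\omega;u^1)q(\omega;u^2)\,\kappa_t(z,\omega'\mid\omega,u).$$

In $\mathscr G_e$, virtual player $i$ chooses Team $i$'s prescription as a function of $C_t$ and the earlier prescriptions of both teams. Written for unnormalized beliefs, the min-max DP of [1] is $V^u_{T+1}=0$ and
$$V_t^u(\mu)=\min_{\gamma\in\mathcal B_t^1}\max_{q\in\mathcal B_t^2}\Big\{\tilde c_t(\mu,\gamma,q)+\sum_zV_{t+1}^u\big(M_t(\mu,\gamma,q,z)\big)\Big\}.\tag{1}$$
Theorems 1 and 2 of [1] give
$$\mathbb E[V_1^u(\Pi_1)]=S^u(\mathscr G_e)\le S^u(\mathscr G).\tag{2}$$

**Example 1.** At time 1, each of $N$ players in Team 2 secretly picks a number in $\{1,\dots,m\}$. At time 2, a single player in Team 1 makes a guess. The cost is 1 if all $N$ numbers agree and differ from the guess, and 0 otherwise.

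Team 2 can agree on the least likely guess, so $S^u(\mathscr G)\ge1-1/m$. In $\mathscr G_e$, virtual player 1 sees the distributions $x^1,\dots,x^N$ that were used. The numbers $r_k=(\prod_jx_k^j)^{1/N}$ sum to at most 1, so all except a largest one are at most $1/2$. Guessing its index shows that $S^u(\mathscr G_e)\le2^{1-N}$.

## III. The Exact Dynamic Programming Characterization

*a) Plans.* A *plan* from time $t$ assigns a prescription to every sequence $z_{t+1:s}$ with $t\le s\le T$. Team 1's plans form a compact set $\Sigma_t$. We write $\sigma=(\gamma,(\sigma^z)_z)$, where $\gamma$ is the first prescription and $\sigma^z\in\Sigma_{t+1}$.

Let $J_t(\mu,\sigma,\tau)$ be the expected cost from time $t$ under plans $\sigma,\tau$ and initial law $\mu$, extended linearly to measures. Put
$$\phi_t^\sigma(\mu)=\max_\tau J_t(\mu,\sigma,\tau),\qquad\phi_t^*(\mu)=\min_{\sigma\in\Sigma_t}\phi_t^\sigma(\mu).$$
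Both are zero at time $T+1$. A strategy is one plan for each value of $C_1$, so
$$S^u(\mathscr G)=\mathbb E[\phi_1^*(\Pi_1)].\tag{3}$$

*b) States.* For each $t$, fix a set $H_t\subseteq P_t$ of variables that every player in Team 2 knows at all times $s\ge t$. The empty set is always allowed, and $H_{T+1}=\varnothing$.

Let $\lambda_t(\pi,\gamma,q,z,h)$ be the mass of $M_t(\pi,\gamma,q,z)$ on $\{H_{t+1}=h\}$. When it is positive, let $F_t(\pi,\gamma,q,z,h)$ be the normalized restriction to that event.

A *state* is a pair $(\mathcal A,b)$, where $\mathcal A\subset\Delta\Omega_t$ is finite and nonempty and $b:\mathcal A\to\mathbb R$. We call $b(\pi)$ the *promise* at $\pi$. The beliefs that can follow $\mathcal A$ are
$$\mathcal A^{\gamma,z}=\{F_t(\pi,\gamma,q,z,h):\ \pi\in\mathcal A,\ q\in\mathcal Q_t,\ \lambda_t(\pi,\gamma,q,z,h)>0\}.$$
Team 1 can compute this set without seeing Team 2's prescriptions.

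*c) Dynamic Program.* Let $\Psi_{T+1}(\mathcal A,b)=\max_{\pi\in\mathcal A}(-b(\pi))$. At time $t\le T$, Team 1 chooses a prescription $\gamma$ and new promises $b^z:\mathcal A^{\gamma,z}\to\mathbb R$:
$$\Psi_t(\mathcal A,b)=\min_{\gamma,(b^z)}\ \max_{\pi\in\mathcal A,\;q\in\mathcal Q_t}\Big\{\tilde c_t(\pi,\gamma,q)-b(\pi)+\sum_{z,h}\lambda_t\big[b^z(F_t)+\Psi_{t+1}(\mathcal A^{\gamma,z},b^z)\big]\Big\}.\tag{4}$$
Here $\lambda_t$ and $F_t$ are evaluated at $(\pi,\gamma,q,z,h)$, and terms with $\lambda_t=0$ are omitted. Let $\Xi_t(\mathcal A,b)$ be any minimizer, fixed in advance.

> **Algorithm 1: Strategy for Player $j$ in Team 1**
>
> Start from $(\mathcal A_1,b_1)=(\{\Pi_1\},0)$. For $t=1,\dots,T$:
> 1. Let $(\gamma,(b^z)_z)=\Xi_t(\mathcal A_t,b_t)$.
> 2. Draw $U_t^{1,j}$ from $\gamma^j(P_t^{1,j})$.
> 3. On seeing $Z_{t+1}=z$, move to $(\mathcal A_t^{\gamma,z},b^z)$. If this set is empty, play uniformly from then on.

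**Theorem 1** (Proof in App. A). *Under Assumption 1, the minimum in (4) is attained, and*
$$\Psi_t(\mathcal A,b)=\min_{\sigma\in\Sigma_t}\max_{\pi\in\mathcal A}\big[\phi_t^\sigma(\pi)-b(\pi)\big].\tag{5}$$
*Moreover, $S^u(\mathscr G)=\mathbb E[\Psi_1(\{\Pi_1\},0)]$, and Algorithm 1 is a min-max strategy in $\mathscr G$.*

*Remark 1.* Under Assumption 2 of [1], take $H_t=\varnothing$. Every reachable set $\mathcal A_t$ is then a single belief. The promises cancel in (4), leaving (1) with deterministic prescriptions for Team 2.

## IV. The Players in Team 2 Have Perfect Recall

In general $\mathcal A_t$ can grow exponentially with $t$. Perfect recall of the individual opponents limits this growth, even if they share nothing with each other.

### A. Reduction of the State

Take $H_t=\bigcap_jP_t^{2,j}$. A *rectangle* is an event $\{P_t^{2,j}\in R^j\text{ for all }j\}$, where the $R^j$ are nonempty and all their elements give $H_t$ the same value. Suppose $H_t$ has $n_{t,0}$ values and $P_t^{2,j}\setminus H_t$ has $n_{t,j}$ values. Then the number of rectangles is at most
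$$K_t=n_{t,0}\prod_{j=1}^{N_2}\big(2^{n_{t,j}}-1\big).$$
For a single adversary, $K_t$ is just the number of values of its private information.

For $\nu\in\Delta\Omega_t$ and $2\le t\le T$, let
$$\mathcal A(\nu)=\{\nu(\cdot\mid R):R\text{ a rectangle},\ \nu(R)>0\}.$$
At times 1 and $T+1$, let $\mathcal A(\nu)=\{\nu\}$. Let $\bar q$ be the prescription under which all of Team 2 plays uniformly, and let $\nu^{\gamma,z}$ be $M_t(\nu,\gamma,\bar q,z)$ normalized. This *reference belief* is a CIB controlled by Team 1 alone.

**Theorem 2** (Proof in App. B). *Suppose every player in Team 2 has perfect recall. Whenever $\mathcal A(\nu)^{\gamma,z}$ is nonempty, $\nu^{\gamma,z}$ is defined and $\mathcal A(\nu)^{\gamma,z}\subseteq\mathcal A(\nu^{\gamma,z})$. Theorem 1 remains true when (4) and Algorithm 1 use the latter set. The state is then one belief $\nu_t$ and at most $K_t$ real numbers.*

For example, under delayed sharing with any fixed delay and fixed alphabets, the dimension of the state does not grow with the horizon.

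### B. Computation and Memory

A strategy *uses $m$ bits of common memory* if its prescription at each time $t$ is a function of a variable $S_t$ with at most $2^m$ values. Here $S_1$ is a function of $C_1$, and $S_{t+1}$ is a function of $(S_t,Z_{t+1})$. All these functions may depend on $t$. Put
$$d=\max_t|\Omega_t|,\qquad K=\max_tK_t,\qquad n_u=\max_t\sum_j|\mathcal U_t^{1,j}|,$$
where $\mathcal U_t^{1,j}$ is the action set of Player $j$ in Team 1.

**Theorem 3** (Proof in App. C). *Suppose every player in Team 2 has perfect recall, and let $0<\epsilon\le L$. A finite version of (4) gives $S^u(\mathscr G)$ to within $\epsilon$, and an $\epsilon$-min-max strategy that uses*
$$O\big((d+K)\log(2dn_uTL/\epsilon)\big)$$
*bits of common memory. Suppose also that $d$, the team sizes and the alphabets of $C_1,Z_t,U_t$ are bounded by a constant. Given the initial law, kernels and costs, the computation then takes a number of arithmetic operations polynomial in $T$ and $L/\epsilon$.*

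**Theorem 4** (Proof in App. D).

*(i) For each $n\ge3$ there is a game in which every $\frac1{20n}$-min-max strategy uses at least $2^{n-3}$ bits of common memory. It has $N_1=1$, $N_2=2$, perfect recall, public actions, $K=2^n-1$, $d\le4n^2$, $|c_t|\le n$ and $T=2^{n-2}+3$.*

*(ii) For each $m\ge1$ there is a game, without perfect recall in Team 2, in which every $\frac1{20}$-min-max strategy uses at least $m/2$ bits of common memory. It has no private information, $d\le16$, $|c_t|\le m^2+1$ and $T=m+3$.*

In (i), more than $K/8$ bits are needed, and Theorem 3 uses $O(K\log K)$. The CIB has only $O(\log^2K)$ coordinates there. Part (ii) shows that the memory bound of Theorem 3 fails without recall.

## V. Information Structures for Which the CIB Suffices

We now determine when promises can be dropped from the computation of the upper value. An *information structure* consists of $T,N_1,N_2$ and the sets of variable names $I_t^{i,j}$. A *system* is a choice of finite alphabets, primitive distributions, dynamics, observation maps and costs.

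Call the structure *regular* if all players have perfect recall and $I_{t+1}^{i,j}\subseteq C_t\cup P_t\cup\{U_t,Y_{t+1}\}$ for all $t<T$ and all $i,j$. Assumption 1 then holds for every system.

For $t<T$, call the decision of Player $j$ in Team 2 at time $t$ *exposed* if every player in Team 1 knows $I_t^{2,j}\cup\{U_t^{2,j}\}$ at time $t+1$. Let $\mathcal E$ be the set of action variables of exposed decisions.

**Theorem 5** (Proof in Apps. E and F). *For a regular information structure, $S^u(\mathscr G_e)=S^u(\mathscr G)$ holds for every system if and only if the following hold for all $t<T$ and all $j$.*

*(a) At time $t+1$, every player in Team 2 knows $(I_t^{2,j}\cup\{U_t^{2,j}\})\setminus\mathcal E$.*

*(b) If Player $j$'s decision at time $t$ is not exposed, then $N_1=1$, and for every $k\ne j$, Player $k$'s decision at time $t$ is exposed and $I_t^{2,k}\setminus\mathcal E\subseteq I_t^{2,j}$.*

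*Remark 2.* Both conditions are automatic when $N_1=N_2=1$. When $N_1\ge2$, they say that within one step Team 2's actions reach all of Team 1, and everything else Team 2 knows becomes common. With three or more players and $T\ge2$, they fail if observations reach other players only after a delay of at least two steps. For such delayed sharing the DP (1) can give the wrong value, while Theorem 2 still applies.

## VI. Conclusions

Attaching promises to the beliefs an opponent can induce gives exact DPs and optimal strategies throughout the model of [1]. Perfect recall among the opponents bounds the dimension of the state. For regular information structures, Theorem 5 says exactly when the original CIB program is always correct. A particular system may still attain the bound when its structure fails that test. We have not treated randomness shared privately within a team.

## References

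[1] D. Kartik, A. Nayyar, U. Mitra, "Common information belief based dynamic programs for stochastic zero-sum games with competing teams," arXiv:2102.05838, 2021.

[2] A. Nayyar, A. Mahajan, D. Teneketzis, "Decentralized stochastic control with partial history sharing: A common information approach," *IEEE Trans. Automatic Control*, vol. 58, 2013.

[3] D. Kartik, A. Nayyar, "Upper and lower values in zero-sum stochastic games with asymmetric information," arXiv:1909.01445.

[4] D. Abreu, D. Pearce, E. Stacchetti, "Toward a theory of discounted repeated games with imperfect monitoring," *Econometrica*, vol. 58, 1990.

[5] N. Burch, M. Johanson, M. Bowling, "Solving imperfect information games using decomposition," *AAAI*, 2014.

[6] B. De Meyer, "Repeated games, duality and the central limit theorem," *Math. Oper. Res.*, vol. 21, 1996.

[7] F. Gensbittel, M. Oliu-Barton, "Optimal strategies in repeated games with incomplete information: the dependent case," arXiv:1412.2206.

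[8] N. N. Orpa, L. Li, "LP formulations of sufficient statistic based strategies in finite horizon two-player zero-sum stochastic Bayesian games," arXiv:2008.10187.

[9] E. C. Escudie, M. Sabatelli, O. Buffet, J. S. Dibangoye, "ε-Optimally solving two-player zero-sum POSGs," arXiv:2511.11282.

[10] B. H. Zhang, G. Farina, T. Sandholm, "Team belief DAG: Generalizing the sequence form to team games for fast computation of correlated team max-min equilibria via regret minimization," arXiv:2202.00789.

[11] L. Carminati, B. H. Zhang, F. Cacciamani, J. Li, G. Farina, N. Gatti, T. Sandholm, "Efficient representations for team and imperfect-recall equilibrium computation," arXiv:2605.01841.

[12] B. H. Zhang, L. Carminati, F. Cacciamani, G. Farina, P. Olivieri, N. Gatti, T. Sandholm, "Subgame solving in adversarial team games," *NeurIPS*, 2022.

[13] D. Tang, H. Tavafoghi, V. Subramanian, A. Nayyar, D. Teneketzis, "Dynamic games among teams with delayed intra-team information sharing," arXiv:2102.11920.

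[14] B. von Stengel, D. Koller, "Team-maxmin equilibria," *Games and Economic Behavior*, vol. 21, 1997.

[15] L. Brice, T. A. Henzinger, A. Montaseri, A. Shafiee, K. S. Thejaswini, "Randomise alone, reach as a team," arXiv:2603.07094.

[16] A. Ambainis, A. Nayak, A. Ta-Shma, U. Vazirani, "Dense quantum coding and quantum finite automata," *J. ACM*, vol. 49, 2002.

[17] H. W. Kuhn, "Extensive games and the problem of information," *Contributions to the Theory of Games II*, 1953.

[18] K. Fan, "Minimax theorems," *Proc. Nat. Acad. Sci. USA*, vol. 39, 1953.

## Appendix A. Proof of Theorem 1

**Lemma 1.**

*(i) $\phi_t^\sigma(\mu)$ is continuous in $\sigma$, and positively homogeneous and $L$-Lipschitz in $\mu$. For $\sigma=(\gamma,(\sigma^z)_z)$,*
$$\phi_t^\sigma(\mu)=\max_{q\in\mathcal Q_t}\Big\{\tilde c_t(\mu,\gamma,q)+\sum_z\phi_{t+1}^{\sigma^z}\big(M_t(\mu,\gamma,q,z)\big)\Big\}.\tag{6}$$

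*(ii) $\phi_t^\sigma(\mu)=\sum_h\phi_t^\sigma(\mu1_{\{H_t=h\}})$.*

*(iii) Let $D\subseteq P_t$ be known to all of Team 1 at all times $s\ge t$. Given a plan $\sigma_\delta$ for each value $\delta$ of $D$, there is one plan $\sigma$ with $\phi_t^\sigma(\mu)=\phi_t^{\sigma_\delta}(\mu)$ whenever $\mu$ is carried by $\{D=\delta\}$.*

*Proof.* $J_t$ is affine in each single action distribution of $\tau$. Hence the maximum may be taken over the finitely many deterministic plans. Each $J_t(\mu,\sigma,\tau)$ is continuous in $\sigma$ and linear in $\mu$, with coefficients in $[-L,L]$. For $\tau=(q,(\tau^z)_z)$,
$$J_t(\mu,\sigma,\tau)=\tilde c_t(\mu,\gamma,q)+\sum_zJ_{t+1}\big(M_t(\mu,\gamma,q,z),\sigma^z,\tau^z\big).$$
Maximizing over each $\tau^z$ separately proves (i).

Suppose a whole team knows $D\subseteq P_t$ from time $t$ on. At time $s$, each of its players finds every variable of $D$ in its private information or in $Z_{t+1:s}$. So the rule "follow the plan indexed by the value of $D$" is itself a plan. For Team 1 this proves (iii). For Team 2 it proves "$\ge$" in (ii), and "$\le$" follows from the linearity of $J_t$. ∎

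Parts (i) and (ii) give
$$\phi_t^\sigma(\pi)=\max_{q\in\mathcal Q_t}\Big\{\tilde c_t(\pi,\gamma,q)+\sum_{z,h}\lambda_t\,\phi_{t+1}^{\sigma^z}(F_t)\Big\}.\tag{7}$$

We prove by backward induction that (5) holds and that the plan generated by Algorithm 1 from $(\mathcal A,b)$ attains its minimum. This is immediate at $T+1$. At time $t$, write $\Psi^*$ for the right side of (5), and $\psi(\gamma,(b^z))$ for the inner maximum in (4).

Take any $\gamma$ and $(b^z)$. Let $\sigma^z$ be the plan generated from $(\mathcal A^{\gamma,z},b^z)$. By induction,
$$\phi_{t+1}^{\sigma^z}(\pi')\le b^z(\pi')+\Psi_{t+1}(\mathcal A^{\gamma,z},b^z)\qquad\text{for all }\pi'\in\mathcal A^{\gamma,z}.$$
For $\sigma=(\gamma,(\sigma^z)_z)$, equation (7) then yields
$$\Psi^*\le\max_{\pi\in\mathcal A}[\phi_t^\sigma(\pi)-b(\pi)]\le\psi(\gamma,(b^z)).\tag{8}$$

Conversely, let $\sigma=(\gamma,(\sigma^z)_z)$ attain $\Psi^*$. It exists by compactness. Let $b^z$ be the restriction of $\phi_{t+1}^{\sigma^z}$ to $\mathcal A^{\gamma,z}$. By (5) at time $t+1$, we have $\Psi_{t+1}(\mathcal A^{\gamma,z},b^z)\le0$. Hence (7) gives $\psi(\gamma,(b^z))\le\Psi^*$.

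The minimum in (4) is therefore attained and equals $\Psi^*$. By (8), every minimizer generates an optimal plan. This completes the induction, and (3) gives the remaining claims. ∎

## Appendix B. Proof of Theorem 2

The case $t=T$ is trivial, so let $t<T$. Every $\pi\in\mathcal A(\nu)$ has the form $\nu(\cdot\mid R)$ for a product event $R=\{P_t^{2,j}\in R^j\text{ for all }j\}$. At time 1 this event is the whole space. Fix $\gamma$, $z$ and $q\in\mathcal Q_t$.

By perfect recall, every variable of $P_t^{2,j}\cup\{U_t^{2,j}\}$ lies in $Z_{t+1}\cup P_{t+1}^{2,j}$. Thus $z$ and a value $p'$ of $P_{t+1}^{2,j}$ determine the player's previous private information $p^j(p')$ and action $u^j(p')$. Let $R'$ be the product event with factors
$$R'^j=\{p':\ p^j(p')\in R^j,\ \ u^j(p')=q^j(p^j(p'))\}.$$
Whenever $\kappa_t(z,\omega'\mid\omega,u)>0$, we have $1_R(\omega)q(\omega;u^2)=1_{R'}(\omega')$. If Team 2 has $n$ joint actions, then $\bar q(\omega;u^2)=1/n$, and so
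$$M_t(\nu1_R,\gamma,q,z)=n\,M_t(\nu,\gamma,\bar q,z)\,1_{R'}.$$

If $\lambda_t(\pi,\gamma,q,z,h)>0$, it follows that $\nu^{\gamma,z}$ is defined and
$$F_t(\pi,\gamma,q,z,h)=\nu^{\gamma,z}\big(\cdot\mid R'\cap\{H_{t+1}=h\}\big).$$
The conditioning event is a rectangle, which proves the inclusion. Appendix A uses only that the set passed to the next stage is finite and contains $\mathcal A^{\gamma,z}$, so it applies unchanged. ∎

## Appendix C. Proof of Theorem 3

Let $1/\eta=\lceil(5+n_u)TL/\epsilon\rceil$.

*a) Rounding a belief.* The rounding must be accurate even after conditioning on a rare event. Sort the positive entries of $\nu$ in decreasing order. Round each ratio of an entry to its predecessor up to a multiple of $\eta/(2d^2)$. Let $\hat\nu$ be the distribution with the same support and the rounded ratios. There are at most $(d+1)^d(2d^2/\eta)^d$ possible results.

Let $\nu(R)>0$. Divide the positive entries in $R$ by the first of them. Each quotient is a product of at most $d$ ratios in $(0,1]$, so rounding changes it by at most $\eta/(2d)$. The vector of quotients has mass at least 1 and changes by at most $\eta/2$ in norm. After normalization,
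$$\|\nu(\cdot\mid R)-\hat\nu(\cdot\mid R)\|\le\eta.\tag{9}$$
Since the supports agree, $\nu(\cdot\mid R)\mapsto\hat\nu(\cdot\mid R)$ is a well-defined map $\pi\mapsto\hat\pi$ from $\mathcal A(\nu)$ to $\mathcal A(\hat\nu)$.

*b) The finite program.* Modify the DP of Theorem 2 in three ways.

- Round each new reference belief, and replace $F_t$ by its image $\hat F_t$.
- Restrict promises to $L\eta\mathbb Z\cap[-L,L]$.
- Restrict Team 1 to *grid prescriptions*, whose probabilities are multiples of $\eta$.

Let $\hat\Psi_t$ be the resulting value and $\hat\sigma$ the generated plan. Let $\Psi_t^\circ$ be the right side of (5), restricted to plans made of grid prescriptions. With $k=T+1-t$, we claim that at every state
$$\max_\pi[\phi_t^{\hat\sigma}(\pi)-b(\pi)]\le\hat\Psi_t+kL\eta,\qquad\hat\Psi_t\le\Psi_t^\circ+2kL\eta.\tag{10}$$

Both hold for $k=0$. For the first, (9), the Lipschitz bound and induction give
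$$\phi_{t+1}^{\hat\sigma^z}(F_t)\le\phi_{t+1}^{\hat\sigma^z}(\hat F_t)+L\eta\le b^z(\hat F_t)+\hat\Psi_{t+1}+kL\eta.$$
Now apply (7).

For the second, take a plan $\sigma$ attaining $\Psi_t^\circ$. Use its first prescription, and let $b^z(\hat\pi)$ be $\phi_{t+1}^{\sigma^z}(\hat\pi)$ rounded up to the grid. At the new states $\Psi_{t+1}^\circ\le0$, so $\hat\Psi_{t+1}\le2(k-1)L\eta$. Also $b^z(\hat F_t)\le\phi_{t+1}^{\sigma^z}(F_t)+2L\eta$. Equation (7) completes the induction.

*c) Error and size.* Rounding a plan to grid prescriptions changes the law of the play by at most $Tn_u\eta$ in norm. It therefore changes the cost by at most $LTn_u\eta$. Start the finite program at $(\{\hat\Pi_1\},0)$. By (9) and (10),
$$\phi_1^*(\Pi_1)\le\phi_1^{\hat\sigma}(\Pi_1)\le\hat\Psi_1+(T+1)L\eta\le\phi_1^*(\Pi_1)+(3T+2+Tn_u)L\eta\le\phi_1^*(\Pi_1)+\epsilon.$$
Taking expectations proves both accuracy claims.

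Each stage has at most $1+(d+1)^d(2d^2/\eta)^d(2/\eta+1)^K$ states, counting one for the empty set. This gives the memory bound. When the stated sizes are bounded, the numbers of states and of choices $(\gamma,(b^z))$ are polynomial in $1/\eta$. Exhaustive backward induction gives the time bound. ∎

## Appendix D. Proof of Theorem 4

Alice and Bob form Team 2, and Eve forms Team 1. Both games have the following schedule.

- Alice acts only at time 1.
- At time $1+x$, for $x=1,\dots,m$, a fresh fair bit $\beta_x$ is shown to everyone. Bob passes or stops. Stopping counts as the *report* $(x,\beta_x)$ with *prize* 1, and ends all further costs.
- If Bob never stops, he publicly names an index $x$ at time $m+2$. At time $m+3$ he names a bit $s$, while Eve names a bit $e$. The report is $(x,s)$ and the prize is $1\{e=s\}$.

*a) The game for (i).* Let $m=2^{n-2}$, and identify reports with vectors $w\in\{0,1\}^{n-1}$ whose last coordinate is the bit. The only private variable is $\Theta$, which is uniform on $\{0,\dots,n-1\}$ and seen by Alice. She publicly enters or quits. Quitting costs $-n1\{\Theta=0\}$ and ends all further costs.

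After entry, the prize is added to the cost only if $\Theta=0$. When coordinate $k$ of the report is made, it costs
$$\ell_k(w_k,\Theta)=(2w_k-1)1\{\Theta=k\}-w_k1\{\Theta=0\}.$$
The state holds $\Theta$, the current bit and a flag for the end of play. The parameters are thus as stated.

Fix a deterministic strategy for Alice, and let $R$ be the set of values on which she enters. Given entry, later play is independent of $\Theta$. If $0\notin R$, then $nJ\le-n+(n-1)<0$. If $0\in R$, put $r_k=1\{k\in R\}$ for $k\ge1$. Then $\sum_{\theta\in R}\ell_k(w_k,\theta)=-1\{w_k\ne r_k\}$, so
$$nJ=\mathbb E[\text{prize}-\operatorname{dist}(w,r)].\tag{11}$$
Here dist is Hamming distance, and the expectation is over play after entry. Alice can realize any $r$.

*b) The value.* Let Eve answer $e=\beta_x$. The prize is then 1 only for reports of the form $(x,\beta_x)$. The integrand in (11) is at most 1, and is positive only if $r$ has this form. That event has probability $1/2$. Hence $S^u(\mathscr G)\le1/(2n)$.

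*c) The memory.* Fix a $\frac1{20n}$-min-max strategy. Let $e_x$ be Eve's answer when Alice enters, Bob always passes, and he names $x$.

Team 2 may choose $r=(x,s)$, stop at index $x$ if $\beta_x=s$, and otherwise report $r$ at the end. By (11), this gives $nJ=\frac12+\mathbb P(\beta_x\ne s,\ e_x=s)$. Averaging over $s$ shows that $\mathbb P(e_x\ne\beta_x)\le1/10$ for every $x$.

We finish with the entropy argument for random access codes [16]. Let $S$ be the memory at time $m+2$ on the path where Bob always passes. Each $e_x$ is generated from $(S,x)$ and fresh randomness. By Fano's inequality, $\beta_x$ has conditional entropy less than $1/2$ bit given $S$. So the mutual information between $\beta_{1:m}$ and $S$ exceeds $m/2=2^{n-3}$ bits. This proves (i).

*d) The game for (ii).* Alice directly chooses $r=(x_0,s_0)$, at cost $x_0(m-x_0)$. No player, including Alice, knows this action afterwards. All other actions and observations are public. The state holds $s_0$, a hidden bit $\Theta$ with mean $x_0/m$, the current public bit and the flag.

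Reporting the index $x$ costs $-(x-m\Theta)^2$, which is Brier's quadratic score. Reporting the bit $s$ costs $-1\{s\ne s_0\}$. The prize is always added. For fixed $r$, play is independent of $\Theta$, so
$$J=\mathbb E\big[\text{prize}-(x-x_0)^2-1\{s\ne s_0\}\big].$$
The penalty vanishes for the report $r$ and is at least 1 otherwise. These are the only properties of dist used in (b) and (c), which now apply with the factor $n$ replaced by 1. ∎

## Appendix E. Proof of Theorem 5: Sufficiency

We use two classical results.

- *Kuhn's theorem* [17]. For a player with perfect recall in a finite game, any mixture of strategies is equivalent, against all opponents, to a behavioral strategy.
- *Fan's theorem* [18]. Let $f(x,y)$ be continuous in $x$ on a compact Hausdorff space and affine in $y$ on a convex set. Suppose that for all $x_1,x_2$ and $\theta\in[0,1]$, some $x$ satisfies $f(x,\cdot)\le\theta f(x_1,\cdot)+(1-\theta)f(x_2,\cdot)$. Then $\min_x\sup_yf=\sup_y\min_xf$.

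Assume (a) and (b), and take $H_t=\bigcap_jP_t^{2,j}$. Call a measure on $\Omega_t$ *settled* if every variable in $P_t\cap\mathcal E$ is constant on its support. We show by backward induction that
$$\phi_t^*(\mu)\le V_t^u(\mu)\qquad\text{for settled }\mu.\tag{12}$$
Since $\Pi_1$ is settled, (2) and (3) then finish the proof. At $t=T$ the two sides agree. Let $t<T$, and let $\gamma$ attain the minimum in (1) at a settled $\mu$.

*a) Decomposition.* Consider the players in Team 2 whose decisions at time $t$ are exposed. Let $D$ be the set of their private variables outside $\mathcal E$, and let $u$ denote a joint action of these players. Exposure and (a) give $D\subseteq Z_{t+1}$, so each $z$ determines a value $\delta(z)$ of $D$. As $\mu$ is settled, deterministic prescriptions for these players make their joint action a function $u(\delta)$.

By (b), at most one player remains. Call her Alice, and denote her prescription by $\alpha$. If there is no such player, $\alpha$ ranges over a single point. Write $(\alpha,u)$ for the team prescription in which the others play $u$. With $\mu_\delta=\mu1_{\{D=\delta\}}$, define
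$$f_{\delta,u}\big((\sigma^z),\alpha\big)=\tilde c_t(\mu_\delta,\gamma,(\alpha,u))+\sum_{z:\,\delta(z)=\delta}\phi_{t+1}^{\sigma^z}\big(M_t(\mu_\delta,\gamma,(\alpha,u),z)\big).$$

*b) Each $f_{\delta,u}$ has a saddle point.* This is trivial without Alice. Otherwise $N_1=1$ by (b).

For fixed $z$, the measure in the sum equals $\sum_{p,a}\alpha(p;a)\mu^{p,a}$. Here $p$ and $a$ are Alice's private information and action, and $\mu^{p,a}$ does not depend on $\alpha$. The $\mathcal E$-part of $p$ is constant. By (a), every other variable of $(p,a)$ lies in $Z_{t+1}$ or $H_{t+1}$. So the nonzero measures $\mu^{p,a}$ are carried by disjoint sets of values of $H_{t+1}$. Lemma 1(ii) and homogeneity make $f_{\delta,u}$ affine in $\alpha$.

By Kuhn's theorem, a mixture of two plans of Team 1 is equivalent to a single plan. The function $\phi_{t+1}$ of that plan is at most the same mixture of the two functions. Fan's theorem therefore applies, and the extrema are attained by compactness and continuity. Denote the value by $\operatorname{val}(\delta,u)$ and a saddle point by $((\sigma^{z,u})_z,\alpha^{\delta,u})$.

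*c) Reassembly.* All of Team 1 knows $u$ from time $t+1$ on. Each component of $u$ is either fixed by $z$ or is a private variable covered by Lemma 1(iii). So for each $z$ there is one plan $\sigma^z$ that acts as $\sigma^{z,u}$ after $u$. By (6),
$$\phi_t^*(\mu)\le\max_{u(\cdot)}\sum_\delta\operatorname{val}(\delta,u(\delta)),$$
where $u(\cdot)$ ranges over the functions induced by deterministic prescriptions.

Fix a maximizer. By (b), Alice knows $D$ at time $t$, so she can use $\alpha^{\delta,u(\delta)}$ when $D=\delta$. This defines $q\in\mathcal B_t^2$ with
$$\sum_\delta\operatorname{val}(\delta,u(\delta))=\tilde c_t(\mu,\gamma,q)+\sum_z\phi_{t+1}^*\big(M_t(\mu,\gamma,q,z)\big).$$
Each measure on the right is settled: the older private variables in $\mathcal E$ are copied from $P_t$, and the new ones equal $u(\delta(z))$. By induction, the right side is at most $V_t^u(\mu)$. This proves (12). ∎

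## Appendix F. Proof of Theorem 5: Necessity

Let $t$ be the first time at which (a) or (b) fails. Then some team has at least two players, and the choice of $t$ gives two facts.

- **(F1)** If a variable outside $\mathcal E$ was known to or chosen by a player in Team 2 before time $t$, all of Team 2 knows it at time $t$.
- **(F2)** At every time before $t$, some decision of Team 2 is exposed. If $N_1\ge2$, all of them are.

We construct a system with $S^u(\mathscr G_e)<S^u(\mathscr G)$. Variables that are not mentioned have singleton alphabets. The state records all the others, and the cost is charged at time $t+1$. Alice and Bob belong to Team 2, and Eve belongs to Team 1. Alice chooses $a\in\{0,1\}$ at time $t$, and Eve chooses $e$ at time $t+1$.

The constructions use up to two *sources*, meaning variables that should be uniform and independent. A source that is an observation is drawn as part of $X_1$. A source that is an earlier action is treated for now as drawn by chance, and Part D removes this pretence. No source lies in $C_t$. Hence, at time $t+1$, virtual player 1 can read $p_v=\mathbb P(a=1\mid v)$ from Alice's prescription for every value of a source $v$.

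### A. Case 1: Some $v\notin\mathcal E$ Known to Alice at $t$ Is Unknown to Bob at $t+1$

Let $v$ be a source on $\{0,1,2\}$. At time $t+1$, Bob chooses $a'\in\{1,2\}$ and Eve chooses $e\in\{1,2\}$. The cost is 0 if $a=0$. If $a=1$, it is $1\{e\ne a'\}$ when $v=0$, it is $1$ when $v=a'$, and it is $-1$ otherwise.

In $\mathscr G$, consider the two strategies with $a'$ constant and $a=1\{v\in\{0,a'\}\}$. On $\{v=0\}$, Eve behaves identically against both. Their average cost is $\frac13(1+\frac12)$, so $S^u(\mathscr G)\ge\frac12$.

In $\mathscr G_e$, let Eve choose $e$ with $p_e\ge p_{3-e}$. Given $a=1$, Bob's action is independent of $v$. The choice $a'=e$ yields $(p_e-p_{3-e})/3$, and the other choice yields at most $p_0/3$. So $S^u(\mathscr G_e)\le\frac13$.

### B. Case 2: $N_1\ge2$ and Alice's Decision at $t$ Is Not Exposed

Some variable $v$ is unknown to Eve at $t+1$, and is either $a$ itself or known to Alice at $t$. Eve and a teammate choose bits $e,e'$ at time $t+1$. Put
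$$\Lambda=\begin{cases}3&\text{if }e\ne e',\\1&\text{if }e=e'=v,\\-1&\text{if }e=e'\ne v.\end{cases}$$
If $v$ is the variable $a$, the cost is $\Lambda$. Otherwise $v$ is a binary source and the cost is $a\Lambda$.

In $\mathscr G_e$, both players choose the less likely value of $a$ in the first case, and a value minimizing $p_v$ in the second. So $S^u(\mathscr G_e)\le0$.

In $\mathscr G$, let $v^*$ be a value that Eve plays with probability at least $1/2$, given $a=1$ in the second case. Let Alice play $a=v^*$ or $a=1\{v=v^*\}$, respectively. On $\{v=v^*\}$ the actions $e,e'$ are independent, and $\Lambda$ has mean at least 1 for either value of $e'$. So $S^u(\mathscr G)\ge\frac12$.

### C. Case 3: Neither Case Above Applies

The failure at $t$ now involves an unexposed decision, say Alice's, and $N_1=1$. For some teammate Bob, one of the following holds.

1. Bob does not know $a$ at $t+1$.
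2. Eve does not know Bob's time-$t$ action at $t+1$.
3. At time $t$, Bob knows some $y\notin\mathcal E$ that Alice does not.
4. At time $t$, Alice and Bob both know a variable that Eve does not know at $t+1$.

Indeed, a failure of (a) outside Case 1 gives item 1. A failure of (b) gives item 3 or an unexposed decision of Bob. The latter gives item 2, 3 or 4, because Eve knows the past actions in $\mathcal E$.

Fix one item that holds. Let $v$ be unknown to Eve at $t+1$, and either $a$ itself or known to Alice at $t$. In item 4, take the variable named there. Bob chooses a bit $a'$, at time $t+1$ in item 1 and at time $t$ otherwise. Eve chooses a bit $e$. Define a gain $G$ and a penalty $Q$ as follows.

- If $v$ is the variable $a$, let $G=1\{e\ne a\}$ and $Q=1\{a'\ne a\}$.
- Otherwise let $v$ be a binary source and $Q=1\{v=1,\ a'\ne a\}$. Let $G=a\,\ell(v,e)$, where $\ell(0,0)=1$, $\ell(1,1)=3$ and $\ell(0,1)=\ell(1,0)=-1$.

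The cost is $G-Q$, except in item 3. There $y$ is a binary source, and the cost is $(1-y)G-yQ$.

*The expanded game.* Let Eve choose the constant $e$ that minimizes $\mathbb EG$. Given the sources, $a$ and $a'$ are independent.

If $v$ is $a$ and $p=\mathbb P(a=1)$, then $\mathbb EG=\min(p,1-p)\le\mathbb EQ$. Otherwise,
$$\mathbb EG=\tfrac12\min(p_0-p_1,\ 3p_1-p_0)\le\tfrac12\min(1-p_1,\ p_1)\le\mathbb EQ.$$
The first inequality holds because $p_0\le1$ and the two terms average to $p_1$. In item 3, $(v,a)$ is independent of $y$, so these bounds hold given $y$. Thus $S^u(\mathscr G_e)\le0$.

*The original game.* For $k\in\{0,1\}$, define a strategy of Team 2 as follows. Alice plays $a=k$, except that she plays $a=1$ when $v$ is a source with value 0. Bob plays $a'=k$ in items 1 and 2, $a'=ky$ in item 3, and $a'=a$ in item 4. The last choice is possible because he knows $v$. The penalty is never charged.

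Average over $k$. Whenever $G$ is charged, Bob's action tells Eve nothing in items 1–3, and only $a$ in item 4. If $v$ is $a$, the mean of $G$ is therefore $1/2$. Otherwise the average has $p_0=1$ and $p_1=1/2$, and the mean of $G$ is $1/4$ whatever Eve does after $a=1$. In item 3 these amounts are halved. Thus $S^u(\mathscr G)\ge\frac18$.

### D. Sources That Are Earlier Actions

By (F1), (F2) and Eve's perfect recall, only two situations need attention. They may occur together.

- **(α)** A source $\xi$, with $n\le3$ values, is an action of Team 1 at a time $s<t$. It is $v$ in Case 1 or 2, or $y$ in Case 3. Using (F2), let a player in Team 2 whose decision at time $s$ is exposed make a guess $r$ at that time. Add $18(1\{r=\xi\}-1/n)$ to the cost.
- **(β)** The source $v$ in Case 3 is an action of Team 2 before time $t$. Let Eve make a guess $r'$ at time $t$. Add $18(\frac12-1\{r'=v\})$ to the cost.

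The guesses use actions that were constant so far. The costs in Parts A–C are bounded by 3 in absolute value. So changing a source's law from uniform to $\rho$, with all other behavior fixed, changes their mean by at most $3\|\rho-\mathrm{unif}\|$.

*The lower bounds in $\mathscr G$ persist.* In (β), let Team 2 draw $v$ uniformly. Nothing Eve knows at time $t$ depends on $v$. The added term has mean zero, and $r'$ serves her only as private randomization.

In (α), the player choosing $\xi$ has seen only constants, so $g^1$ fixes its law $\rho$. Let $r$ be a fixed most likely value. The added term has mean
$$18(\max\rho-1/n)\ge3\|\rho-\mathrm{unif}\|.$$
In all other respects, Team 2 responds as it would if $\xi$ were uniform. The added term covers any loss caused by $\rho$.

*The upper bounds in $\mathscr G_e$ persist.* In (α), let Team 1 draw $\xi$ uniformly. It is independent of the simultaneous guess $r$, so the added term has mean zero. By exposure, all of Team 1 knows $r$ from time $s+1$ on. We may therefore condition on $r$, which fixes the prescriptions of Team 2 up to time $t$.

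In Case 3, the guesser does not know $v$, since exposure would reveal it to Eve. So if $v$ is an observation, the sources remain uniform and independent given $r$. Thus, outside (β), the earlier bounds apply conditionally on $r$.

In (β), let $\rho'$ be the law of $v$, conditional on $r$ if there is such a guess. By (F1), no player in Team 2 knows $y$ before time $t$, so $v$ remains independent of $y$ when $y$ is present. The law $\rho'$ is determined by $r$ and the prescriptions before time $t$. Virtual player 1 can therefore have Eve guess a most likely value of $v$. The added term then has mean $-9\|\rho'-\mathrm{unif}\|$, which outweighs any increase in the other costs.

In every case $S^u(\mathscr G_e)<S^u(\mathscr G)$. ∎
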